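# Few-Sample Estimators Need Long Finite Sums: Limits of Hypergradient Snapshots in Constrained Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods periodically recompute a "full gradient." In the bilevel algorithm Prometheus (Liu et al., 2023), this snapshot is an average of $n$ Neumann-series estimators, each reading about $K$ of the $n$ local samples. The analysis needs its error to be exponentially small in $K$. We study how accurate such sums can be, for a fixed lower-level condition number $\kappa>1$ and in the worst case over data of arbitrary dimension.

With $n$ fixed terms that each read at most $K$ samples, where $3\le K\le\sqrt n/2$, the optimal error is $\Theta(1/K)$, whatever the terms compute. For a small squared error $\epsilon$ and large $n$, the number of fixed terms needed falls into three regimes. Positive combinations of Neumann estimators on independent random tuples need $(1/\epsilon)^{\Theta(\log n)}$ terms. With the best tuples, they need $n(1/\epsilon)^{\Theta(\log\log\min\{n,1/\epsilon\})}$ terms. With signed weights, $(n/\epsilon)^{1+o(1)}$ terms suffice, and no sum of terms reading $n^{o(1)}$ samples has a smaller exponent. We also construct constrained problems on which a sum that is too short leads to a global maximizer of the true objective.

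## 1. Introduction

Bilevel optimization models many learning tasks in which agents share upper-level parameters and fit their own lower-level models. When each agent holds $n$ samples, one hopes for the $\sqrt n$ sample complexity that recursive variance reduction gives in single-level problems. The difficulty is that the hypergradient contains the inverse of an average Hessian, so it is not an average over samples.

Liu et al. (2023) address constrained decentralized problems of this kind with Prometheus. They attach a Neumann-series estimator of depth $K$ to each of $n$ composite samples, and use the average as the full gradient. Their sample bound is $\mathcal O(\sqrt nK\epsilon^{-1}+n)$, with a bias stated to decay exponentially in $K$. They also propose a new estimator to lower the cost. This raises the question of how far estimator design can go: *how accurate can a sum of $N$ terms be if each term reads only $K$ samples?*

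We fix the condition number, allow any dimension, and obtain the following results.

- **Sums with $n$ terms.** For fixed index sets and $3\le K\le\sqrt n/2$, the best possible error is $\Theta(1/K)$. Squared error $\epsilon$ therefore requires $K=\Omega(\min\{\sqrt n,\epsilon^{-1/2}\})$. The expression $\sqrt nK\epsilon^{-1}$ then has order at least $\min\{n\epsilon^{-1},\sqrt n\,\epsilon^{-3/2}\}$.
- **Longer sums.** We bound from both sides the number of fixed terms needed in three natural classes (Table 1). When $n\ge1/\epsilon$, positive combinations of Neumann estimators need $N/n$ to be superpolynomial in $1/\epsilon$. Signed weights remove this obstruction.
- **Consequences for optimization.** For each large $n$ and each $K$, one quadratic problem on a ball defeats every fixed choice of the $n$ tuples in the Prometheus snapshot. Redrawing the tuples at each snapshot still leaves a mean squared error of $\Omega(1/(nK^2))$ when $K$ is at most a small multiple of $\sqrt n$.

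*Table 1.* Number $N$ of fixed terms for worst-case squared error $\epsilon$, with $\kappa$ fixed and $\min\{n,1/\epsilon\}\to\infty$. Here $e_0=\log_2\log\min\{n,1/\epsilon\}$.

| Terms | Lower bound | Upper bound |
|---|---|---|
| Positive Neumann, independent random tuples | $(1/\epsilon)^{\Omega(\log n)}$ | $(1/\epsilon)^{\mathcal O(\log n)}$ |
| Positive Neumann, best tuples | $n(1/\epsilon)^{(1/2-o(1))e_0}$ | $n(1/\epsilon)^{(1+o(1))e_0}$ |
| Arbitrary, $K$ samples each | $(n/\epsilon)^{1-o(1)}$ if $K=n^{o(1)}$ | $(n/\epsilon)^{1+o(1)}$ with $K=\mathcal O(\log\frac1\epsilon)$ |

These results concern representations of the hypergradient. They are not oracle lower bounds for all bilevel algorithms. A method can avoid them by using full-batch Hessian-vector products in its snapshot, or by tracking an auxiliary linear-system variable.

## 2. Related Work

**1) Hypergradient Estimation and Finite-Sum Bilevel Optimization:** Stochastic Neumann estimators appear in Agarwal et al. (2017), Ghadimi & Wang (2018) and Ji et al. (2021). Bohne et al. (2026) study their skewness. The usual exponential bias bound concerns the expectation over all index tuples, whereas we ask how few tuples can replace that expectation. This is a worst-case matrix analogue of incomplete U-statistics (Blom, 1976).

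Dagréou et al. (2024) obtain a square-root dependence on the sample size by tracking an auxiliary variable. They also prove an oracle lower bound, and Zhou & Niu (2026) give further bounds of that type. Oracle bounds do not determine the length of a finite-sum representation, and we know of no earlier bounds on that length.

**2) Pseudorandomness for Matrix Products:** The closest work is Hoza et al. (2021). For permutation branching programs of unbounded width, they show that the generator of Impagliazzo et al. (1994) is nearly optimal and that random generators fail. Our doubling construction is that generator. Our Lemma 5 follows their entropy recursion, with a contraction in place of a matching to obtain an explicit exponent and the factor $n$. Theorem 4 uses their matching test. The new step for these results is Lemma 4, which transfers such tests to well-conditioned symmetric Hessians, where products of all lengths are mixed.

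Signed generators were introduced by Braverman et al. (2020). Our signed construction uses the error-reduction idea of Cohen et al. (2021) and Pyne & Vadhan (2021), developed further by Cheng & Wu (2025). To our knowledge, those works leave the constant in the exponent unspecified. For the short products needed here, adding sparse grids (Smolyak, 1963) gives the optimal leading exponent. Our matching lower bound also covers nonlinear terms, which lie outside the generator model.

## 3. Problem Formulation and Applications

**1) Problem Formulation:** Snapshots are computed locally, so we consider one agent. Its objective on a convex set $\mathcal X$ is
$$\ell(x)=\frac1n\sum_{j=1}^nf_j(x,y^*(x)),\qquad y^*(x)=\arg\min_y\frac1n\sum_{j=1}^ng_j(x,y).$$
We normalize so that $\kappa^{-1}I\preceq\nabla^2_{yy}g_j\preceq I$, and put $\gamma=1-1/\kappa$. Let
$$J_j=\nabla^2_{xy}g_j,\qquad B_j=I-\nabla^2_{yy}g_j,\qquad V_j=\nabla_yf_j,$$
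and let bars denote averages over $j$. At $y=y^*(x)$,
$$\nabla\ell(x)=\frac1n\sum_j\nabla_xf_j-G,\qquad G=\bar J(I-\bar B)^{-1}\bar V.\tag{1}$$
The first part of (1) is an ordinary finite sum, so we study $G$.

By *data* we mean real matrices $(J_j,B_j,V_j)_{j\le n}$ of any compatible sizes, with $\|J_j\|,\|V_j\|\le1$ and symmetric $0\preceq B_j\preceq\gamma I$. The data are *simple* if $J_j=u^\top$ and $V_j=v$ for unit vectors $u,v$ that do not depend on $j$.

**Definition 1 (Scheme).** A scheme with $N$ terms and width $K$ is a sum $\hat G=\sum_{s=1}^N\varphi_s$. Each $\varphi_s$ is an arbitrary function of the samples in a fixed set $S_s\subseteq[n]$ with $|S_s|\le K$. The *error* of the scheme is the supremum of $\|\hat G-G\|$ over all data.

**Definition 2 (Neumann Scheme).** A Neumann scheme of depth $K$ has terms
$$\varphi_s=\sum_{k=0}^Kc_{s,k}\,J_{a_s}B_{w_{s,1}}\cdots B_{w_{s,k}}V_{b_s},$$
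with tuples $(a_s,w_s,b_s)\in[n]^{K+2}$ and real coefficients $c_{s,k}$. Its width is at most $K+2$. It is *positive* if all $c_{s,k}\ge0$.

Our upper bounds hold for all data, and our lower bounds use only simple data. We write
$$\delta=\sqrt\epsilon,\qquad\Lambda=\log(1/\delta),\qquad K_\delta=\lceil\kappa\log(2\kappa/\delta)\rceil.$$
Logarithms are natural unless marked. Positive constants $c,C,\delta_0,q_0$ depend only on $\kappa$ and may change between occurrences.

**2) Motivating Application:** With fixed composite samples, the snapshot in Eq. (11a) of Liu et al. (2023) is a positive Neumann scheme with $N=n$. This holds for both of their estimators, Eqs. (5) and (6), and for all values of the random truncation depths. Their proof treats the snapshot as equal to its mean (after Eq. (52)) and bounds the bias by $\mathcal O(\gamma^K)$ (their Lemma 3). Together, these steps need the $n$-term average to have error $\mathcal O(\gamma^K)$.

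## 4. Solution Approach

Sections 4.1 and 4.2 give the tools and constructions. Section 4.3 states the main results, and Section 4.4 treats redrawn tuples. All proofs are in the appendices.

### 4.1. Preliminaries

**1) Programs:** A *program* of length $r$ is a function
$$F(w)=A_1(w_1)\cdots A_r(w_r),\qquad w\in[n]^r,$$
where each $A_t(j)$ is a real $d_{t-1}\times d_t$ matrix of norm at most one, and $d_0=d_r=1$. For a signed measure $\nu$ on $[n]^r$, define
$$\|\nu\|_*=\sup_F\Big|\sum_w\nu(w)F(w)\Big|.$$
By absorbing unit vectors into the end factors, $\|\nu\|_*$ also bounds the operator norm of the corresponding sum of matrix-valued products. Hence concatenation satisfies $\|\nu\otimes\nu'\|_*\le\|\nu\|_*\|\nu'\|_*$. Also, $\|\nu\|_*\le\sum_w|\nu(w)|$, and deleting trailing letters does not increase the norm.

Let $U_r$ be the uniform distribution on $[n]^r$. We identify a *list* of words, with repetitions allowed, with the uniform distribution on its entries.

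**2) Mixing Matrices:** We use the existence of bipartite Ramanujan multigraphs of all sizes (Marcus et al., 2018) in the following form. For all integers $M\ge1$ and $D\ge3$, some average $W$ of $D$ permutation matrices of order $M$ satisfies
$$\|W-\Pi\|\le2/\sqrt D,\qquad\Pi=\mathbf 1\mathbf 1^\top/M.\tag{2}$$

### 4.2. The Constructions

An accurate measure on words gives an accurate Neumann scheme.

**Lemma 1 (From Words to Schemes).** Let $r\ge K_\delta+2$ and $\|\nu-U_r\|_*\le\delta/(2\kappa)$. Then some Neumann scheme of depth $K_\delta$, with at most $|\operatorname{supp}\nu|$ terms, has error at most $\delta$. It is positive if $\nu\ge0$.

We build such measures in two ways. The first repeatedly pairs words along a mixing matrix.

**Lemma 2 (Doubling).** For integers $r_0\ge1$ and $k\ge0$, and for $\eta\in(0,1)$, there is a list $\nu$ of $n^{r_0}\lceil4^{k+1}/\eta^2\rceil^k$ words with $\|\nu-U_{r_02^k}\|_*\le\eta$.

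Doubling pays about $\eta^{-2}$ at every level. Signed weights allow this factor to be paid only once.

**Lemma 3 (Sparse Grids).** Let $\mu_1,\dots,\mu_\rho$ be lists with $M$ entries each, and let $h\ge1$ be an integer. Some signed measure $\nu$ satisfies
$$\|\nu-\mu_1\otimes\cdots\otimes\mu_\rho\|_*\le2^{1-h}(6h)^\rho,\qquad|\operatorname{supp}\nu|\le M4^h(10h)^\rho.$$

### 4.3. Main Results

The first two lower bounds place no restriction on what a term computes.

**Theorem 1.** Let $n\ge4$.

(a) If $r\ge2$ is an integer and $NK^r\le(n/2)^r$, every scheme with $N$ terms and width $K$ has error at least
$$\frac12\Big(\frac\gamma7\Big)^r\min\Big\{1,\sqrt{\frac n{NK^r}}\Big\}.$$

(b) For every $K\ge3$, some scheme with $n$ terms and width $K$ has error at most $16\kappa^3/K$.

In particular, for $N=n$ and $3\le K\le\sqrt n/2$, the optimal error lies between $\gamma^2/(98K)$ and $16\kappa^3/K$.

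In this last case the hard data have dimension only $4K^2+2$.

**Theorem 2.** Let $n\ge4$ and $\delta\le\delta_0$.

(a) Every scheme of width $K$ and error at most $\delta$ has
$$N\ge(n/\delta^2)^{1-2\log(98K/\gamma^2)/\log n}.$$

(b) Some Neumann scheme of depth $K_\delta$, with signed coefficients, has error at most $\delta$ and
$$N\le(n/\delta^2)\exp(C\Lambda^{2/3}\log\Lambda).$$

Positive schemes need many more terms.

**Theorem 3.** Suppose $q:=\min\{\log n,\Lambda\}\ge q_0$. Let $N_+$ be the least number of terms of a positive Neumann scheme, of any depth, with error at most $\delta$. Then
$$\log_2q-2\log_2\log q-C\ \le\ \frac{\log(N_+/n)}{\log(1/\delta)}\ \le\ 2\log_2q+C.$$
The upper bound is attained at depth $K_\delta$.

The upper bound depends on choosing the tuples carefully.

**Theorem 4.** Let $n\ge2$ and $\delta\le\delta_0$, and draw $N$ tuples independently and uniformly. If $N\le n^{c\Lambda}$, then at any given depth, with probability at least $1-n^{-c\Lambda}$, no nonnegative coefficients give error at most $\delta$. If $N\ge n^{C\Lambda}$, equal coefficients at depth $K_\delta$ give error at most $\delta$ with probability at least $1/2$.

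These errors affect optimization. Define the *surrogate field* by replacing $G$ with $\hat G$ in (1), keeping the exact lower-level solution. Call $\|x-\operatorname{proj}_{\mathcal X}(x-\nabla\ell(x))\|^2$ the *true gap* at $x$.

**Proposition 5.** Let $0<\delta\le1$.

(a) Suppose a scheme errs by more than $\delta$ on some simple data. Then there is a problem on $\mathcal X=[0,1]$ for which the unique stationary point of the surrogate field is a global maximizer of $\ell$.

(b) Suppose each of finitely many Neumann schemes errs by more than $\delta$ on some simple data. Then one problem on a unit ball has the following property for all of these schemes. The surrogate field is the gradient of a quadratic, and every local minimizer of that quadratic on the ball is a global maximizer of $\ell$.

In both cases the true gap at these points is at least $\delta^2/4$. The problems satisfy Assumptions 1 and 2 of Liu et al. (2023), with constants depending only on $\kappa$. Their lower levels are quadratic, so the variance bound in Assumption 3 of that paper holds for $y$ in bounded sets.

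Apply Theorem 3 with a sufficiently small constant $\delta$. For all large $n$, every positive Neumann scheme with $n$ terms errs by more than this constant on some simple data. For given $n$ and $K$, there are only finitely many fixed Prometheus snapshots. Proposition 5(b) therefore gives one problem that defeats all of them, even if the tuples are random or are chosen after inspecting the problem.

### 4.4. Discussion: Redrawing the Tuples

One could instead read the Prometheus snapshot as drawing new tuples each time. The relevant quantity is then the mean squared error on fixed data. It is not exponentially small either.

**Proposition 6.** Let $n\ge2$ and $K\sqrt N\le cn$. Consider a random scheme, drawn independently of the data, with $N$ terms and width $K$. There are simple data of dimension three for which
$$\mathbb E(\hat G-G)^2\ge\frac c{NK^2}.$$

## 5. Conclusion

For a fixed condition number and $3\le K\le\sqrt n/2$, the best fixed $n$-term snapshot of width $K$ has worst-case error $\Theta(1/K)$, so no change of estimator gives exponential accuracy. Longer sums can be accurate, and their required length depends strongly on the tuples and on the signs of the weights. We have not closed the factor of two in the exponent of Theorem 3, or optimized the dependence on $\kappa$.

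## A. Proof of Main Results

### A.1. Proof of Theorem 1

**Step 1 (A graph that no term can cross).** Put
$$Q=\max\{1,NK^r/n\},\qquad M=\lceil2(2Q)^{1/(r-1)}\rceil.$$
The hypotheses give $Q\le n^{r-1}/2^r$, so $M\le n$. Also $M\le3(2Q)^{1/(r-1)}$, so $M^{r-1}\le3^rQ$.

Choose $\beta:[n]\to[M]$ with all fibers of size at most $2n/M$. Call $(z,j)\in[M]^{r-1}\times[n]$ *covered* if some $s$ has $j\in S_s$ and all letters of $z$ in $\beta(S_s)$. For independent uniform $j_1,\dots,j_r$, the pair $(\beta(j_1)\cdots\beta(j_{r-1}),j_r)$ is covered with probability at most
$$N\frac Kn\Big(\frac{2K}M\Big)^{r-1}\le Q\Big(\frac2M\Big)^{r-1}\le\frac12.\tag{3}$$

Index coordinates by the words over $[M]$ of length at most $r-1$, including the empty word $\varnothing$, and by a sink $*$. Define $T_j$ by
$$T_je_z=\begin{cases}e_{z\beta(j)},&|z|<r-1,\\ M^{-(r-1)/2}e_*,&|z|=r-1\text{ and }(z,j)\text{ is not covered},\end{cases}$$
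and let $T_j$ vanish on the other basis vectors. It maps each layer contractively into the next, so $\|T_j\|\le1$. Thus
$$B_j=\frac\gamma2I+\frac\gamma4(T_j+T_j^\top),\qquad J_j=e_*^\top,\qquad V_j=e_\varnothing$$
are simple data. All entries are nonnegative, so (3) gives
$$G\ge(\bar B^r)_{*\varnothing}=(\gamma/4)^r(\bar T^r)_{*\varnothing}\ge\tfrac12(\gamma/4)^rM^{-(r-1)/2}\ge\tfrac12(\gamma/7)^rQ^{-1/2}.\tag{4}$$

**Step 2 (Hiding the sign).** Let $\Sigma=\operatorname{diag}(\sigma_z)$ have independent uniform signs. Replace each $B_j$ by $\Sigma B_j\Sigma$, keeping $J_j$ and $V_j$. The target becomes $G^\Sigma=\sigma_*\sigma_\varnothing G$.

Fix $s$, and let $Z_s$ be the set of words with all letters in $\beta(S_s)$. It contains $\varnothing$ and not $*$. For $j\in S_s$, we have $z\in Z_s$ if and only if $z\beta(j)\in Z_s$. Moreover, $(z,j)$ is covered for each $z\in Z_s$ of length $r-1$. So $B_j$ has no nonzero entry between $Z_s$ and its complement.

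Flipping all signs in $Z_s$ therefore leaves the input of $\varphi_s$ unchanged and reverses $\sigma_*\sigma_\varnothing$. Hence $\mathbb E[\sigma_*\sigma_\varnothing\varphi_s]=0$ for every $s$, and
$$\mathbb E\big[\sigma_*\sigma_\varnothing(G^\Sigma-\hat G^\Sigma)\big]=G.$$
Some $\Sigma$ has error at least $G$. With (4), this proves (a).

**Step 3 (The upper bound).** Take $W$ from (2) with $M=n$ and $D=K$. Put $H_j=I-B_j$, and let a superscript $s$ denote the average with weights $W_{sj}$. Define
$$\varphi_s=\tfrac1nJ^s(H^s)^{-1}V^s.$$
Fix unit vectors $u,v$, and let $z=\bar H^{-1}\bar Vv$ and $z'=\bar H^{-1}\bar J^\top u$. The residuals $\xi_j=V_jv-H_jz$ and $\zeta_j=J_j^\top u-H_jz'$ have mean zero and norm at most $1+\kappa$. We have
$$u^\top J^s(H^s)^{-1}V^sv=z'^\top H^sz+z'^\top\xi^s+(\zeta^s)^\top z+(\zeta^s)^\top(H^s)^{-1}\xi^s.$$
Average over $s$. The first term gives $u^\top Gv$, and the next two vanish. By (2), the mean squares of $\|\xi^s\|$ and $\|\zeta^s\|$ are at most $4(1+\kappa)^2/K$. The last term thus contributes at most $4\kappa(1+\kappa)^2/K\le16\kappa^3/K$ in absolute value. ∎

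### A.2. Proof of Theorem 2

**Step 1 (The lower bound).** Take $\delta_0<\gamma^2/98$. Then $NK^2>n$, since otherwise Theorem 1(a) with $r=2$ gives error above $\delta$. Let $Y=n/\delta^2$ and $r=\lceil\log Y/\log n\rceil$. Then $n^r\ge Y$ and $2\le r\le2\log Y/\log n$.

If $NK^r>(n/2)^r$, then $N\ge Y(2K)^{-r}$. Otherwise Theorem 1(a) gives $N\ge\frac14Y(\gamma^2/(49K))^r$. In both cases $N\ge Y(\gamma^2/(98K))^r$, which proves (a).

**Step 2 (Reducing the number of factors).** Set
$$b=\lceil\Lambda^{1/3}\rceil,\qquad t=\lceil(K_\delta+2)/b\rceil,\qquad\tau=e^{-\Lambda^{2/3}}.$$
Apply Lemma 2 with $r_0=1$ and $k=\lceil\log_2b\rceil$, and keep the first $b$ letters. This gives a list $\mu$ with $\|\mu-U_b\|_*\le\tau$. Its number of entries $M$ is a multiple of $n$, and $\log(M/n)\le C\Lambda^{2/3}\log\Lambda$.

Expand $U_{bt}=(\mu+(U_b-\mu))^{\otimes t}$, and discard the products with more than $2b$ factors $U_b-\mu$. The discarded part has norm at most $2^t\tau^{2b}\le2^t\delta^2$. Since $t\le C\Lambda^{2/3}$, this is at most $\delta/(4\kappa)$ for small $\delta$.

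Expanding the remaining differences gives at most $3^t$ products with coefficients $\pm1$. Each has at most $2b$ factors $U_b=U_1^{\otimes b}$. We can regard $U_1$ as a list with $M$ entries. Each product is then a concatenation of at most $\rho=t+2b^2\le C\Lambda^{2/3}$ lists with $M$ entries.

**Step 3 (Sparsifying each product).** Apply Lemma 3 to each product with
$$h=\lceil\log_2(1/\delta)+C'\Lambda^{2/3}\log\Lambda\rceil.$$
For a large constant $C'$ and small $\delta$, we have $h\le2\Lambda$, and the total added error is at most $3^t2^{1-h}(6h)^\rho\le\delta/(4\kappa)$. The total support is at most
$$3^tM4^h(10h)^\rho\le n\delta^{-2}\exp(C\Lambda^{2/3}\log\Lambda).$$
Lemma 1 proves (b). ∎

### A.3. Proof of Theorem 3

On simple data, a positive Neumann scheme equals $\sum_wp(w)\,u^\top B_wv$, where $B_w=B_{w_1}\cdots B_{w_{|w|}}$ and $p\ge0$. Let $p_r$ be the restriction of $p$ to words of length $r$. Each term contributes at most one such word, so $|\operatorname{supp}p_r|\le N$.

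**Step 1 (Isolating one length).**

**Lemma 4.** Suppose a positive Neumann scheme errs by at most $\delta\le1$ on all simple data. Let $k_0=\lceil\log_2((\kappa+2)/\delta)\rceil$. For $1\le r\le k_0$,
$$\|p_r-U_r\|_*\le2\delta\Big(\frac{8e^2k_0^2}{\gamma r^2}\Big)^r.$$

*Proof.* The scalar data $B_j=\gamma$ give $\sum_wp(w)\gamma^{|w|}\le\kappa+1$.

Fix a program $F$ of length $r$. Let $T_j$ be the block matrix whose $(i-1,i)$ block is $A_i(j)$ for $1\le i\le r$, with all other blocks zero. Then $\|T_j\|\le1$. For $t\in[0,1]$, set
$$B_j(t)=\frac{t\gamma}4\Big(I+\frac{T_j+T_j^\top}2\Big),$$
so that $0\preceq B_j(t)\preceq(t\gamma/2)I$. Let $u$ and $v$ be the coordinate vectors of blocks $0$ and $r$.

On these data, write $\hat G-G=\sum_ka_kt^k$. The scalar bound gives $|a_k|\le(\kappa+2)2^{-k}$. A product of $r$ factors reaches block $r$ from block $0$ only by advancing at every step. Hence
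$$a_r=(\gamma/8)^r\sum_w\big(p_r(w)-U_r(w)\big)F(w).$$

The tail beyond degree $k_0$ is at most $\delta$ on $[0,1]$. So $P(t)=\sum_{k\le k_0}a_kt^k$ satisfies $|P|\le2\delta$ there. Bernstein's ellipse inequality gives $|P(z)|\le2\delta e^{k_0g}$ for complex $z$, where $g\ge0$ is defined by $\cosh g=|z|+|z-1|$. Since $1+g^2/2\le\cosh g\le1+2|z|$, we have $g\le2\sqrt{|z|}$. Cauchy's estimate on $|z|=(r/k_0)^2$ yields $|a_r|\le2\delta(ek_0/r)^{2r}$, as required. ∎

For small $\delta$ we have $\Lambda\le k_0\le C\Lambda$. Thus, for all sufficiently small $\theta>0$,
$$1\le r\le\theta\Lambda\quad\Longrightarrow\quad\|p_r-U_r\|_*\le2\delta^{\,1-\theta\log(C/\theta^2)}.\tag{5}$$

**Step 2 (Entropy grows at each doubling).**

**Lemma 5.** Let $r=r_02^k$, and let $p_r\ge0$ satisfy $\|p_r-U_r\|_*\le\eta$, where $n^{-r_0}\le\eta\le1/(6r)$. Then $|\operatorname{supp}p_r|\ge(n/4)(4\eta)^{-k}$.

*Proof.* The constant program shows that $p_r$ has mass at least $1-\eta$. Call a letter *heavy* at a position if its marginal mass there exceeds $2/n$. Let $a$ be the total mass of the heavy letters at one position. Their indicator is a program with uniform mean at most $a/2$, so $a\le2\eta$.

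Remove all words with a heavy letter at some position. At least $1-\eta-2r\eta\ge1/2$ of mass remains. Normalizing gives a distribution $\pi\le2p_r$ whose one-letter marginals are at most $4/n$. Under $\pi$, every nonempty block of positions has entropy at least $\log(n/4)$.

Let $X,Y$ be adjacent blocks of equal length $b\ge r_0$. Define
$$\Gamma_{xy}=\frac{\pi(X=x,Y=y)}{\sqrt{\pi(X=x)\,\pi(Y=y)}},$$
with $0/0=0$. By Cauchy–Schwarz, $\|\Gamma\|\le1$.

The function $w\mapsto\Gamma_{X(w)Y(w)}$ is a nonnegative program. Indeed, factors $I\otimes e_j^\top$ build the row vector $e_x^\top$, factors $e_j\otimes I$ build the column vector $e_y$, and $\Gamma$ is absorbed into a factor where the blocks meet. Positions outside the blocks use the scalar $1$. The uniform mean of this program is $n^{-2b}\mathbf 1^\top\Gamma\mathbf 1\le n^{-b}\le\eta$. Therefore $\mathbb E_\pi\Gamma_{XY}\le4\eta$.

Writing $\mathsf H$ for Shannon entropy, Jensen's inequality gives
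$$\mathsf H(X,Y)-\tfrac12\big(\mathsf H(X)+\mathsf H(Y)\big)=-\mathbb E_\pi\log\Gamma_{XY}\ge\log\frac1{4\eta}.$$
Induction over the dyadic blocks gives $\mathsf H(\pi)\ge\log(n/4)+k\log(1/(4\eta))$. Entropy is at most the logarithm of the support size. ∎

**Step 3 (Choosing the parameters).** Let $r_0=\lceil\Lambda/\log n\rceil$. Then
$$\Lambda/q\le r_0\le2\Lambda/q,\qquad1/\delta\le n^{r_0}\le n/\delta.$$

For the lower bound, take $k=\lfloor\log_2(q/\log^2q)\rfloor$, so that $r=r_02^k\le2\Lambda/\log^2q$. For large $q$, (5) gives
$$\|p_r-U_r\|_*\le\eta:=2\delta^{1-1/\log q}.$$
We have $n^{-r_0}\le\delta\le\eta$. Since $\Lambda\ge q$, also $\eta\le1/(6r)$ for large $q$. Lemma 5 yields
$$\log(N/n)\ge k\big(\Lambda(1-1/\log q)-\log8\big)-\log4\ge\Lambda(k-C).$$

For the upper bound, let $k\ge0$ be least with $r_02^k\ge K_\delta+2$. Then $k\le\log_2q+C$. Lemma 2 with $\eta=\delta/(2\kappa)$, followed by Lemma 1, gives
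$$\log(N_+/n)\le\Lambda+k(2\Lambda+Ck+C)\le\Lambda(2\log_2q+C),$$
where we used $k^2\le Cq\le C\Lambda$. ∎

### A.4. Proof of Theorem 4

Fix a small $\theta$ with $\theta\log(C/\theta^2)\le1/2$ in (5). Put $b=\lfloor\theta\Lambda/2\rfloor$ and $r=2b$. For small $\delta$, a positive scheme with error at most $\delta$ must satisfy $\|p_r-U_r\|_*\le2\sqrt\delta<1/4$. So $p_r$ has mass above $3/4$, and in particular the depth is at least $r$.

Suppose $N\le n^{b/3}$. Except with probability $N^2n^{-b}\le n^{-b/3}$, the first blocks of length $b$ of the words $w_s$ are distinct, and so are the second blocks. The listed pairs of blocks then define a partial permutation matrix $\Gamma$. As in Lemma 5, this gives a program with uniform mean at most $n^{-b}\le1/2$, and it equals one on $\operatorname{supp}p_r$. Hence $p_r$ has mass below $3/4$, a contradiction. This proves the first claim with $c=\theta/12$.

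For the second claim, let $\nu$ be the empirical distribution of the tuples. Cauchy–Schwarz gives
$$\mathbb E\sum_w|\nu(w)-U_{K_\delta+2}(w)|\le\sqrt{n^{K_\delta+2}/N}\le\delta/(4\kappa)$$
when $N\ge n^{C\Lambda}$. Apply Markov's inequality and the construction in Lemma 1. ∎

### A.5. Proof of Proposition 5

For (a), let $(u^\top,B_j,v)$ be the given data, with target $G$ and output $\hat G$. Set
$$g_j=\tfrac12y^\top(I-B_j)y+x\,u^\top y,\qquad f_j=v^\top y+\tfrac12(G+\hat G)x.$$
By (1), the true slope is $(\hat G-G)/2$, and the surrogate slope is its negative. Both are constant and exceed $\delta/2$ in magnitude. The only stationary point of the surrogate is the endpoint that maximizes $\ell$, and the true gap there is at least $\delta^2/4$.

For (b), let $(u_i^\top,B_j^i,v_i)$ be bad data for the $i$-th scheme, with target $G_i$. Neumann schemes are linear in $u_i$. After changing the sign of $u_i$ if necessary, the output of the $i$-th scheme on these data exceeds $G_i+\delta$. On $\|x\|\le1$, set
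$$g_j=\sum_i\Big[\tfrac12y_i^\top(I-B_j^i)y_i+x_iu_i^\top y_i\Big],\qquad f_j=\sum_i\Big[x_iv_i^\top y_i+\big(G_i+\tfrac\delta4\big)x_i^2\Big].$$
Then $v_i^\top y_i^*(x)=-G_ix_i$, so $\ell(x)=\delta\|x\|^2/4$.

Fix any one of the schemes, and let $\hat G_i$ be its output on the $i$-th data. Coordinate $i$ of its surrogate field is $(\delta/2+G_i-\hat G_i)x_i$. At least one of these coefficients is negative, so the associated quadratic has no interior local minimizer. On the sphere, $\ell$ is maximal and the true gap is $\delta^2/4$.

In both problems all second derivatives are constant, and $\kappa^{-1}I\preceq\nabla^2_{yy}g_j\preceq I$. Also $\|\nabla^2_{xy}g_j\|=1$, and $\|\nabla_yf_j\|\le1$ on $\mathcal X$. Finally, $|G_i|\le\kappa$ gives $\|\nabla^2f_j\|\le2\kappa+2$. ∎

### A.6. Proof of Proposition 6

Split $[n]$ into sets $I_1,I_2$ whose sizes differ by at most one. For $\sigma\in\{\pm1\}^n$ and $j\in I_i$, set
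$$B_j=\tfrac\gamma2\big(I+\sigma_j(e_ie_{i+1}^\top+e_{i+1}e_i^\top)\big)\in\mathbb R^{3\times3},\qquad u=e_1,\quad v=e_3.$$
Let $a_i=\frac1n\sum_{j\in I_i}\sigma_j$ and $\theta=\gamma/(2-\gamma)<1$. Direct inversion gives
$$G=\frac{\theta^2a_1a_2}{(1-\gamma/2)\big(1-\theta^2(a_1^2+a_2^2)\big)}.$$
Let $\omega^2$ be the maximum over $\sigma$ of the mean squared error, which we may assume finite. Let $\mathbb E_0$ denote expectation over uniform signs. Since $|G|\le C|a_1a_2|$, we have $(\mathbb E_0G^2)^{1/2}\le C/n$.

Put $\alpha=K^{-1/2}$ and
$$Z=\frac14\sum_{s_1,s_2=\pm1}s_1s_2\prod_{i=1}^2\prod_{j\in I_i}(1+s_i\alpha\sigma_j)=\sum_A\alpha^{|A|}\prod_{j\in A}\sigma_j,$$
where $A$ ranges over the sets that meet both $I_1$ and $I_2$ in an odd number of elements.

The function $G$ is odd in each $a_i$. So $\mathbb E_0[ZG]$ is the mean of $G$ when the signs are independent with mean $\alpha$. Under that law all moments of $a_1,a_2$ are nonnegative, as are the Taylor coefficients of $G$. Keeping only the $a_1a_2$ term gives $\mathbb E_0[ZG]\ge c/K$.

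Since $Z$ is a signed average of four probability densities,
$$|\mathbb E\,\mathbb E_0[Z(\hat G-G)]|\le\omega.$$
For each realization of the scheme, the Fourier coefficients of $\hat G$ are supported on subsets of the $S_s$. The part of $Z$ on those subsets has squared norm at most $N(1+\alpha^2)^K\le4N$. Therefore
$$|\mathbb E\,\mathbb E_0[Z\hat G]|\le2\sqrt N(\omega+C/n).$$
Combining these bounds gives $c/K\le3\sqrt N\,\omega+2C\sqrt N/n$. When $K\sqrt N/n$ is small enough, the last term is at most $c/(2K)$, and the claim follows. ∎

## B. Supporting Lemmas

### B.1. Proof of Lemma 1

Truncate the words to $K_\delta+2$ letters, and read each as a tuple $(a,w,b)$. Set all coefficients of that term equal to the weight of the word. For unit vectors $u,v$, the function $\gamma^{-k}u^\top J_aB_{w_1}\cdots B_{w_k}V_bv$ is a program, with identity matrices at the unused positions. Since $G=\sum_{k\ge0}\bar J\bar B^k\bar V$, the error is at most
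$$\frac\delta{2\kappa}\sum_{k\le K_\delta}\gamma^k+\sum_{k>K_\delta}\gamma^k\le\frac\delta2+\kappa e^{-K_\delta/\kappa}\le\delta.\qquad∎$$

### B.2. Proof of Lemma 2

Let $D=\lceil4^{k+1}/\eta^2\rceil$, and start with all words of length $r_0$. Given a list $\mu$ with $M$ entries, take $W$ from (2). Concatenate entries $a$ and $b$ with multiplicity $DW_{ab}$. The new list $\mu'$ has $MD$ entries.

A program on a concatenation is an inner product of two vectors of norm at most one, one determined by each half. Hence $\|\mu'-\mu\otimes\mu\|_*\le2/\sqrt D$. If $\mu$ is within $\eta'$ of uniform, then $\mu\otimes\mu$ is within $2\eta'$ of uniform. After $k$ steps, the distance is at most $(2^k-1)\cdot2/\sqrt D\le\eta$. ∎

### B.3. Proof of Lemma 3

For $M\times M$ matrices $Z_1,\dots,Z_{\rho-1}$, let $\nu[Z]$ assign weight
$$\frac1M\prod_{i<\rho}Z_i(a_i,a_{i+1})$$
to the concatenation of entry $a_1$ of $\mu_1$, entry $a_2$ of $\mu_2$, and so on. Weights of equal words are added.

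Given a program $F$, let $\mathcal A_i$ be block diagonal, with $a$-th block the product of the factors of $F$ along entry $a$ of $\mu_i$. Then
$$\sum_w\nu[Z](w)F(w)=\frac1M\mathbf 1^\top\mathcal A_1(Z_1\otimes I)\mathcal A_2\cdots(Z_{\rho-1}\otimes I)\mathcal A_\rho\mathbf 1.$$
Thus $\|\nu[Z]\|_*\le\prod_i\|Z_i\|$. Also, $\nu[Z]$ is multilinear, and $\nu[\Pi,\dots,\Pi]=\mu_1\otimes\cdots\otimes\mu_\rho$.

Take $W_k$ from (2) with $D=4^{k+1}$. Set $\Delta_0=W_0$ and $\Delta_k=W_k-W_{k-1}$ for $k\ge1$. Then $\Pi=\sum_k\Delta_k$ and $\|\Delta_k\|\le3\cdot2^{-k}$. Each row of $\Delta_k$ has at most $5\cdot4^k$ nonzero entries. Writing $|\mathbf k|=\sum_ik_i$, define
$$\nu=\sum_{|\mathbf k|\le h}\nu[\Delta_{k_1},\dots,\Delta_{k_{\rho-1}}].$$
There are at most $(2h)^\rho$ summands, each with support at most $M5^\rho4^h$. This gives the support bound. The omitted terms have total norm at most
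$$3^\rho\sum_{|\mathbf k|>h}2^{-|\mathbf k|}\le3^\rho\,2^{1-h}\sum_{\mathbf k}2^{-|\mathbf k|/h}\le2^{1-h}(6h)^\rho,$$
where the last step uses $1-2^{-1/h}\ge1/(2h)$. ∎
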